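# The Randomized Dimension of Self-Directed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devulapalli and Hanneke proved that a dimension called $SDdim$ equals the optimal mistake-bound of deterministic self-directed learning. We extend their theorem to randomized learners facing a fixed target. Adding handicaps to their labelling game gives a dimension, $RSDdim$, which equals the optimal expected mistake-bound for every concept class and label space.

The two dimensions can be infinitely far apart. A binary class can have $SDdim=\infty$ and still be learnable on every finite pool of points with $2+\varepsilon$ expected mistakes. Our main technical result determines how far apart they can be on a given pool. If a class of bounded VC dimension has $SDdim=k$ on a pool and induces $\lambda^k$ labellings of it, then every randomized learner needs $k/\lambda$ expected mistakes, up to factors polylogarithmic in $\lambda$. This is optimal up to those factors. Consequently, logarithmic deterministic lower bounds for VC classes always extend to randomized learners. Moreover, among binary classes with bounded $RSDdim$, the worst deterministic mistake-bound on $n$ points has order $\log n/\log\log n$.

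## 1 Introduction

Consider playing Battleship against an opponent who secretly moves the ships, taking care that all earlier answers stay true. If your shots follow a deterministic rule, this cheating gains nothing, because the opponent could have placed the ships in their final positions at the start. If you toss coins, an opponent who must commit to a layout may be much weaker than one who cheats. How much weaker? Which quantity measures the difficulty of the honest game?

The same questions arise in *self-directed learning* (Goldman and Sloan, 1994). A learner receives a finite pool of points, labelled by an unknown target from a concept class $H$. It predicts the labels one at a time, in an order that it chooses adaptively, and pays for each wrong prediction. Devulapalli and Hanneke (2024) introduced a two-player *labelling game*, and their main theorem states that its value $SDdim(H)$ equals the optimal deterministic mistake-bound $M_{sd}(H)$. The adversary in that game builds the target in response to the learner's choices. The theorem therefore gives no lower bound for a learner that randomizes against a fixed target.

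In adversarial online learning this distinction costs at most a factor of two, because the adversary can follow a random branch of a mistake tree (Littlestone, 1988; Filmus et al., 2023). A self-directed learner, however, can also randomize its *order*. We show that this can reduce the mistake-bound from infinite to constant.

In this paper we study $M_{rsd}$, the optimal expected mistake-bound of randomized self-directed learners. Section 2 gives the definitions. Section 3 introduces the handicapped labelling game, the dimension $RSDdim$, and a derandomization algorithm. Section 4 proves the following characterization, along with the bounds in Theorem 2.

**Theorem 1.** *For every concept class $H$, over any label space, $RSDdim(H)=M_{rsd}(H)$.*

The main work lies in comparing $M_{rsd}$ with $SDdim$. Write $H_S$ for the set of restrictions of $H$ to a pool $S$. Say that $H$ has *growth exponent* $d\ge1$ if $|H_P|\le(|P|+1)^d$ for every pool $P$. By Sauer's lemma (Sauer, 1972), this holds for binary classes with $VC(H)\le d$.

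**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $H$ have growth exponent $d$, let $S$ be a pool with $k=SDdim(H,S)\ge1$, and put $\lambda=|H_S|^{1/k}$. Then*
$$\frac{c\,k}{d\,\lambda\,\ln^3(d\lambda)}\;\le\;M_{rsd}(H,S)\;\le\;k. \tag{1}$$
*Conversely, for all integers $k\ge1$ and $\lambda\ge3$, there are a binary class with $VC(H)\le3$ and a pool with these values of $k$ and $\lambda$ such that $M_{rsd}(H)\le2+2k/\lambda$.*

Section 5 constructs the extremal classes and derives the largest possible learnability gap. Let $SDdim(H,n)$ be the maximum of $SDdim(H,S)$ over pools of at most $n$ points.

**Theorem 3.**

*(i) If the label space $\mathcal Y$ is finite and $M_{rsd}(H)\le m<\infty$, then*
$$SDdim(H,S)\le(1+o(1))\frac{\ln|H_S|}{\ln\ln|H_S|},\qquad SDdim(H,n)\le(\lfloor m\rfloor+o(1))\frac{\ln n}{\ln\ln n}.$$
*The error terms tend to zero as $|H_S|\to\infty$ and $n\to\infty$ respectively, at rates depending only on $m$ and $|\mathcal Y|$.*

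*(ii) For every real $m>2$, some binary class with $M_{rsd}(H)\le m$ attains the first bound along a sequence of pools and satisfies*
$$SDdim(H,n)\ge(\lceil m/2\rceil-1-o(1))\frac{\ln n}{\ln\ln n}.$$
*In particular, this class has $SDdim(H)=\infty$.*

Our contributions can be summarized as follows.

- We characterize the randomized mistake-bound exactly, in the binary and multi-class settings.
- We extend the lower bound given by $SDdim$ to randomized learners. The dependence on each of $\lambda$ and $d$ is optimal up to logarithmic factors.
- We separate randomized from deterministic self-directed learning by an infinite gap, and find the largest growth rate of this gap for finite label spaces.
- We locate the threshold for an infinite gap in the multi-class setting. If $M_{rsd}(H)\le1$ then $SDdim(H)\le2$, whereas $M_{rsd}(H)\le1+\varepsilon$ allows $SDdim(H)=\infty$.

## 2 Formal Setup

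### 2.1 Basic Definitions

Fix an instance space $\mathcal X$, a label space $\mathcal Y$ with $|\mathcal Y|\ge2$, and a non-empty class $H\subseteq\mathcal Y^{\mathcal X}$. A *pool* is a finite set $S\subseteq\mathcal X$. We write $[r]=\{1,\dots,r\}$.

#### 2.1.1 Self-Directed Setting

A target $f^*\in H$ is fixed, and the learner is given $H$ and $S$. Until all of $S$ is labelled, the learner picks an unlabelled point $x$, predicts a label, and is shown $f^*(x)$. The *version space* is the set of members of $H_S$ that agree with the labels shown so far.

We write $M(\mathcal A,S,f^*)$ for the number of wrong predictions made by a deterministic learner $\mathcal A$. A *randomized learner* is a random deterministic learner, drawn independently of the target.

#### 2.1.2 Self-Directed Mistake-Bounds

Define
$$M_{sd}(H,S)=\min_{\mathcal A\text{ deterministic}}\ \max_{f\in H}M(\mathcal A,S,f),\qquad M_{rsd}(H,S)=\inf_{\mathcal A\text{ randomized}}\ \sup_{f\in H}\mathbb E\,M(\mathcal A,S,f).$$
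For these quantities and for the dimensions below, omitting $S$ means taking the supremum over all pools.

Besides the minimax theorem for finite games, we use three known results.

* **Deterministic characterization** (Devulapalli and Hanneke, 2024). For every $H$ and every pool $S$, $SDdim(H,S)=M_{sd}(H,S)$.
* **Halving** (Littlestone, 1988). On a pool $P$, predicting by plurality vote among the consistent members of $H_P$ makes at most $\log_2|H_P|$ mistakes.
* **The VC inequality** (Vapnik and Chervonenkis, 1971; Anthony and Bartlett, 1999, Theorem 4.3). Suppose a family of events has at most $\Pi(j)$ traces on any $j$ points, and let $0<\eta<1$. In $r$ independent samples, the probability that some event has empirical frequency more than $\eta$ away from its probability is at most $4\Pi(2r)e^{-\eta^2r/8}$.

### 2.2 Relation to Previous Literature

The closest work is that of Devulapalli and Hanneke (2024), whose realizable results concern deterministic learners. Filmus et al. (2023) made the corresponding extension of Littlestone's theorem, and their randomized dimension lies between half the Littlestone dimension and the Littlestone dimension. Hanneke and Shaeiri (2026) study a known pool that is ordered adaptively by the adversary. Their realizable lower bounds also survive randomization, up to constant factors.

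Diakonikolas et al. (2023) use randomized self-directed learners with a fixed target to learn halfspaces. Devale et al. (2026) study randomized self-directed learners under apple-tasting feedback, and define their minimax value against an adversary that chooses labels during play. With full feedback, such an adversary forces $SDdim(H,S)/2$ expected mistakes by playing the labelling game and tossing a fair coin between the offered labels. Our separations therefore depend on the target being fixed in advance.

Ben-David, Eiron and Kushilevitz (1995) separated $M_{sd}$ from the VC dimension with a recursive construction on three cyclically arranged blocks; see also Ben-David and Eiron (1998). Our cycle classes are their construction with longer cycles, and the deterministic lower bound for these classes follows their argument. The randomized learner is new to our knowledge, although cutting at a random offset is a familiar shifting device (Hochbaum and Maass, 1985).

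Cornelissen et al. (2022) identify the number of wrong guesses along a decision tree with its rank. They separate deterministic from randomized rank for approximate majority. That example has unbounded VC dimension and concerns one fixed set of variables, whereas our separating learner succeeds on every pool. We use the idea behind their example in Appendix C.

Theorem 1 combines the minimax principle (Yao, 1977) with a handicapped form of the deterministic characterization. The handicaps resemble the per-hypothesis budgets of Filmus et al. (2023). Charging queries to the shrinkage of the version space, as we do for Theorem 2, is classical in exact learning (Hegedüs, 1995). The new step is to show that most mistakes can be made to shrink the version space by a large factor, unless many runs of a simulated randomized learner err at once.

## 3 Handicapped Labelling Game

Let $F\subseteq\mathcal Y^S$ be finite and non-empty, and let $b:F\to\mathbb R$ be a *handicap*. Starting with all of $S$ unlabelled, two players repeat these steps.

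1. Player A labels any set of unlabelled points. If no unlabelled point remains, the game ends.
2. Player A offers two distinct labels for each unlabelled point.
3. Player B gives one unlabelled point one of its offered labels. This completes a round.

Let $f$ be the final labelling. The payout is the number of rounds minus $b(f)$ if $f\in F$, and $-\infty$ otherwise. Player A maximizes the payout and Player B minimizes it. Call the value $SDdim(F,S;b)$.

With $b=0$, this is the game of Devulapalli and Hanneke. It then makes sense for infinite classes too, and its value on $H_S$ is $SDdim(H,S)$. They assign payout $-1$ to unrealizable labellings, which gives the same value because Player A can always secure $0$.

### 3.1 *RSDdim*

We put two moves in front of the game. Player A announces a prior on finitely many concepts, and Player B answers with a handicap of mean zero. Thus Player B may excuse long games that end at some concepts, provided it accepts a penalty at others.

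**Definition 4.** *The randomized self-directed dimension of $H$ on $S$ is*
$$RSDdim(H,S)=\sup_{F,\mu}\ \ \inf_{b:\ \mathbb E_{f\sim\mu}b(f)=0}\ SDdim(F,S;b),$$
*where $F$ ranges over the finite non-empty subsets of $H_S$, and $\mu$ over the distributions on $F$.*

Restricting Player B to $b=0$ recovers $SDdim(H,S)$, since any strategy of Player A has only finitely many possible outcomes.

### 3.2 The Probe-and-Audit Algorithm

To prove Theorem 2, we turn a randomized learner into a deterministic one. Let $H$ have growth exponent $d$, and put $m=M_{rsd}(H,S)$. Since $H_S$ is finite, there is a finitely supported distribution $\rho$ on deterministic learners such that $\mathbb E_{\mathcal A\sim\rho}M(\mathcal A,S,f)\le m$ for all $f\in H_S$. The algorithm has parameters $\beta\in(0,1/2]$ and $T\in\mathbb N$.

**Pending guesses.** Let $\sigma$ be the partial labelling seen so far. Simulate a deterministic learner $\mathcal A$ from its start, answering from $\sigma$, until it finishes or picks a point that $\sigma$ does not label. In the latter case, that point and the prediction for it form the *pending guess* $(x,y)$ of $\mathcal A$. For incomplete $\sigma$, let $\nu_\sigma$ be the distribution of the pending guess when $\mathcal A\sim\rho$.

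**Sketches.** For $f,g\in H_S$, define the following subsets of $S\times\mathcal Y$:
$$\mathrm{Err}(f)=\{(x,y):f(x)\ne y\},\qquad \mathrm{Dis}(f,g)=\{(x,y):f(x)\ne g(x)\}.$$
A *sketch* of a distribution $\nu$ is a sequence $R=((x_i,y_i))_{i\in[r]}$ from its support in which the frequency of each of these sets is within $\beta^2/4$ of its $\nu$-measure.

These sets have at most $2(j+1)^{2d}$ traces on any $j$ pairs. By the VC inequality, every $\nu_\sigma$ has a sketch of length $r$ as soon as $8(2r+1)^{2d}e^{-\beta^4r/128}<1$. We fix such an $r$ with
$$r\le(d/\beta)^{C_0}, \tag{2}$$
where $C_0$ is an absolute constant.

**Good index sets.** Given a sketch, a set $B\subseteq H_S$, and $i\in Q\subseteq[r]$, put
$$B[Q,i]=\{f\in B:\ f(x_i)\ne y_i,\ \text{and } f(x_j)\ne y_j\text{ for at most }\beta r\text{ indices }j\in Q\}.$$
Call $Q$ *good for $B$* if it is non-empty and $|B[Q,i]|\le\beta|B|$ for all $i\in Q$. Lemma 8 shows that a good set always exists.

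**Algorithm 1 (Probe-and-Audit).** Repeat the following *epoch*, making all choices by fixed rules. Halt when a probe is about to begin and no unlabelled point remains.

1. Let $B$ be the current version space.
2. **Probe** repeatedly until $T$ probes have failed. A probe proceeds as follows.
   * Take a sketch $R$ of the current distribution $\nu=\nu_\sigma$, and a set $Q$ that is good for $B$.
   * Go through the indices $i\in Q$. If $x_i$ is unlabelled, pick it and predict $y_i$.
   * At the first $i$ for which the true label of $x_i$ differs from $y_i$, the probe *fails* and stops. In that case, record $(\nu,R)$ and replace $B$ by $B[Q,i]$.
3. **Audit.** Let $P$ be the set of points in the $T$ recorded sketches. Label the rest of $P$ by Halving on $H_P$.
4. **Sweep.** If every recorded sketch has at most $\beta r$ entries in $\mathrm{Err}(f^*)$, call the epoch *quiet* and end it. Otherwise, take a recorded pair $(\nu,R)$ with more than $\beta r$ such entries. While the guesses on unlabelled points have $\nu$-measure greater than $\beta/2$, do the following.
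   * Find an unlabelled $x$ and a label $y$ such that at most a $\beta$ fraction of the version space has $f(x)\ne y$. Pick $x$ and predict $y$.

Informally, $B$ keeps the concepts under which the epoch could still turn out quiet. Each failed probe shrinks $B$ by a factor $\beta$, and a single audit checks all $T$ probes together. If the epoch is not quiet, the sweep exposes a mistake in many of the simulated learners.

## 4 Main Results

### 4.1 The Exact Characterization

Theorem 1 follows by taking suprema in the next statement.

**Theorem 5.** *For every $H$ and every pool $S$, $RSDdim(H,S)=M_{rsd}(H,S)$.*

**Lemma 6.** *For every finite non-empty $F\subseteq\mathcal Y^S$ and every handicap $b$,*
$$SDdim(F,S;b)=\min_{\mathcal A\text{ deterministic}}\ \max_{f\in F}\,[M(\mathcal A,S,f)-b(f)].$$

*Proof.* For a partial labelling $\sigma$, let $D(\sigma)$ be the value of the game started at $\sigma$ with Player A to move. Let $W(\sigma)$ be the right-hand side for a learner that is given $\sigma$ for free, with $f$ restricted to extensions of $\sigma$. A maximum over no concepts is $-\infty$. We show $D=W$ by induction on the number of unlabelled points. This is clear if $\sigma$ is complete or has no extension in $F$.

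Otherwise, for each unlabelled $x$, let $u_x\ge v_x$ be the two largest of the values $W(\sigma\cup\{(x,y)\})$, $y\in\mathcal Y$, counted with multiplicity. By induction these are also the two largest values of $D$. Player A can either label one point and move again, or offer the two best labels at every point. A learner that picks $x$ does best by predicting a label of value $u_x$. Hence
$$D(\sigma)=\max\Big\{\max_xu_x,\ 1+\min_xv_x\Big\},\qquad W(\sigma)=\min_x\max\{u_x,\,1+v_x\}.$$
Choosing $x$ to minimize $v_x$ gives $W(\sigma)\le D(\sigma)$.

For the reverse inequality, the formula for $W$ gives $W(\sigma)\ge1+\min_xv_x$. Also $W(\sigma)\ge u_x$ for every $x$, because a learner that is told the label of $x$ can simulate the optimal learner for $\sigma$ and skip $x$. ∎

The next lemma is needed only for infinite label spaces. Its proof is in Appendix A.

**Lemma 7.** *$M_{rsd}(H,S)$ is the supremum of $M_{rsd}(F,S)$ over the finite non-empty sets $F\subseteq H_S$.*

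*Proof of Theorem 5.* Fix $F$, $\mu$ and a deterministic learner $\mathcal A$. If $\mathbb E_\mu b=0$, then
$$\max_{f\in F}[M(\mathcal A,S,f)-b(f)]\ge\mathbb E_{f\sim\mu}M(\mathcal A,S,f).$$
Equality holds for $b(f)=M(\mathcal A,S,f)-\mathbb E_{g\sim\mu}M(\mathcal A,S,g)$. By Lemma 6, the infimum in Definition 4 is therefore $\min_{\mathcal A}\mathbb E_{f\sim\mu}M(\mathcal A,S,f)$.

Only finitely many vectors $(M(\mathcal A,S,f))_{f\in F}$ occur. By the minimax theorem, the maximum of the last expression over $\mu$ is $M_{rsd}(F,S)$. Lemma 7 completes the proof. ∎

### 4.2 The Lower Bound in Terms of *SDdim*

We keep the notation of Section 3.2.

**Lemma 8.** *For every sketch and every $B\subseteq H_S$, some set $Q$ is good for $B$.*

*Proof.* Suppose not. Start with $Q=[r]$. While $Q$ is non-empty, choose $i\in Q$ with $|B[Q,i]|>\beta|B|$, charge one unit to each member of $B[Q,i]$, and delete $i$ from $Q$. The total charge exceeds $\beta r|B|$.

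When a concept $f$ is first charged, at most $\beta r$ indices $j$ in the current $Q$ have $f(x_j)\ne y_j$. Each charge to $f$, including the first, deletes one of these indices. The total charge is therefore at most $\beta r|B|$, a contradiction. ∎

Let $\Psi(\sigma)$ be the expected number of mistakes that $\mathcal A\sim\rho$ makes when simulated on $\sigma$, not counting its pending guess. If $\sigma$ agrees with the target, then $0\le\Psi(\sigma)\le m$.

Extending $\sigma$ extends every simulated run, and a pending guess that is shown to be wrong becomes a new mistake. So if $\sigma$ is incomplete and $\tau$ extends it, then
$$\Psi(\tau)\ge\Psi(\sigma)+\nu_\sigma\{(x,y):\tau\text{ labels }x\text{ and }\tau(x)\ne y\}. \tag{3}$$

**Lemma 9.** *A quiet epoch multiplies the size of the version space by at most $\beta^T$.*

*Proof.* Let $V$ and $V'$ be the version spaces before and after the epoch. Each failed probe multiplies $|B|$ by at most $\beta$, so the final $B$ has at most $\beta^T|V|$ members. We show that it contains $V'$.

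Every $f\in V'$ lies in the initial set $B=V$. Consider a probe with sketch $R$ and index set $Q$ that failed at $i$. Because of the audit, $f$ agrees with $f^*$ on all points of $R$. Hence $f(x_i)\ne y_i$. Since the epoch is quiet, $f(x_j)\ne y_j$ for at most $\beta r$ indices $j$. Thus $f$ survives the replacement of $B$ by $B[Q,i]$. ∎

**Lemma 10.** *In an epoch that is not quiet, the sweep can be carried out, and each of its mistakes multiplies the size of the version space by at most $\beta$. The epoch increases $\Psi$ by at least $\beta/4$.*

*Proof.* Let $(\nu,R)$ be the pair used by the sweep. At any step of the sweep, let $V$ be the version space and fix $g\in V$. Every $f\in V$ agrees with $g$ on the points of $R$, so $\nu(\mathrm{Dis}(f,g))\le\beta^2/4$.

Draw a guess from $\nu$, conditioned on its point $x$ being unlabelled. The conditioning event has measure greater than $\beta/2$. The expected fraction of $f\in V$ with $f(x)\ne g(x)$ is therefore at most $\beta/2$. So some unlabelled $x$ meets the requirement of the sweep with $y=g(x)$. A mistake on $x$ leaves at most $\beta|V|$ concepts.

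More than $\beta r$ entries of $R$ lie in $\mathrm{Err}(f^*)$, so $\nu(\mathrm{Err}(f^*))>\beta-\beta^2/4$. When the sweep ends, the wrong guesses whose points have been labelled have measure at least
$$\beta-\beta^2/4-\beta/2\ge\beta/4.$$
We have $\nu=\nu_\sigma$ for a labelling $\sigma$ reached during this epoch, and $\Psi$ never decreases. The last claim now follows from (3). ∎

**Lemma 11.** *Let $\alpha=d\log_2(Tr+1)$. On every target, the number of mistakes of Algorithm 1 is at most*
$$\Big(1+\frac\alpha T\Big)\frac{\ln|H_S|}{\ln(1/\beta)}+\Big(\frac{4m}\beta+1\Big)(T+\alpha).$$

*Proof.* Each probe labels a new point, so the algorithm halts. A probe makes at most one mistake, and makes none unless it fails. An audit concerns at most $Tr$ points, so it makes at most $\alpha$ mistakes.

Suppose that $u$ of the completed epochs are quiet, that $v$ are not, and that the sweeps make $w$ mistakes in total. The final, unfinished epoch has fewer than $T$ mistakes. The total is therefore at most
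$$(u+v)(T+\alpha)+w+T\le\Big(1+\frac\alpha T\Big)(uT+w)+(v+1)(T+\alpha).$$
The version space is never empty, so Lemmas 9 and 10 give $\beta^{uT+w}|H_S|\ge1$. Since $0\le\Psi\le m$, Lemma 10 also gives $v\le4m/\beta$. ∎

*Proof of the bounds (1) in Theorem 2.* The upper bound holds because $M_{rsd}(H,S)\le M_{sd}(H,S)=k$.

For the lower bound, Halving gives $k\le\log_2|H_S|$, so $\lambda\ge2$. Also $m\ge1/2$, because $|H_S|\ge2$ and a deterministic learner is free of mistakes on at most one member of $H_S$. Set
$$\beta=\frac1{e\lambda},\qquad \ell=\ln(e\lambda),\qquad T=\lceil C_1d\,\ell\ln(ed\lambda)\rceil.$$
By (2), $\alpha=O\big(d\,(\ln(ed\lambda)+\ln C_1)\big)$. A large enough absolute constant $C_1$ therefore ensures $\alpha\le T/(2\ell)$.

Since $\ln|H_S|=k(\ell-1)$, the first term in Lemma 11 is at most
$$k\Big(1+\frac1{2\ell}\Big)\Big(1-\frac1\ell\Big)\le k\Big(1-\frac1{2\ell}\Big).$$
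Algorithm 1 is deterministic, so it makes at least $k$ mistakes on some target. Using $\lambda m\ge1$, we obtain
$$\frac k{2\ell}\le(4e\lambda m+1)\cdot2T\le24\lambda mT.$$
Hence $k=O\big(m\,d\,\lambda\,\ell^2\ln(ed\lambda)\big)=O\big(m\,d\,\lambda\ln^3(d\lambda)\big)$. ∎

**Corollary 12.** *Let $H$ have growth exponent $d$, and let $\gamma>0$. On every pool with $SDdim(H,S)\ge\gamma\ln(|S|+1)$, we have $M_{rsd}(H,S)\ge c'\,SDdim(H,S)$, where $c'>0$ depends only on $d$ and $\gamma$.*

*Proof.* On such a pool, if it is non-empty, $\lambda\le e^{d/\gamma}$. Apply (1). ∎

Thus any deterministic lower bound of order $\log n$ for a VC class also holds for randomized learners, on the same pools.

## 5 Examples and Learnability Gaps

**Example 1: Cycle Classes.** Let $L=(L_1,L_2,\dots)$ be a finite or infinite sequence of integers, each at least $3$. Let $\mathcal X=\prod_j\mathbb Z_{L_j}$. For $a\in\mathcal X$, put $C_0(a)=\mathcal X$ and
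$$C_j(a)=\{x:x_i=a_i\text{ for all }i\le j\},\qquad P_j(a)=\{x\in C_{j-1}(a):x_j=a_j+1\}.$$
The sets $P_j(a)$ are pairwise disjoint, and we call them the *blocks* of $a$. Let $h_a$ be the indicator of their union, and let $H^L=\{h_a:a\in\mathcal X\}$. Two properties follow directly from the definition.

* **(P1)** The values of $h_a$ outside $C_j(a)$ are determined by $a_1,\dots,a_j$.
* **(P2)** If $h_a(x)\ne h_a(z)$, then $a$ begins with the longest common prefix of $x$ and $z$.

The deterministic analysis is in Appendix B.

**Lemma 13.** *We have $VC(H^L)\le3$. If $L$ has length at least $k$, then the pool $S_k=\{x:x_j=0\text{ for all }j>k\}$ satisfies $SDdim(H^L,S_k)\ge k$. If $L$ has length exactly $k$, then a deterministic learner on the pool $\mathcal X$ identifies $a$ with at most $k$ mistakes.*

For a randomized learner, a level with a long cycle costs very little.

**Lemma 14.** *$M_{rsd}(H^L)\le2+2\sum_j1/L_j$. This is achieved by a learner that fixes its order before seeing any label.*

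*Proof.* Choose $c_j\in\mathbb Z_{L_j}$ independently and uniformly. Order $\mathbb Z_{L_j}$ as $c_j,c_j+1,\dots,c_j-1$, and order $\mathcal X$ lexicographically. The learner goes through the pool $S$ in this order. If all consistent concepts agree on the current point, we say its label is *forced*, and the learner predicts it. Otherwise the learner repeats the previous true label, taken to be $0$ at the start. A mistake can therefore occur only where the true label changes.

Fix the target $h_a$. Call level $j$ *cut* if $c_j=a_j+1$, and let $\kappa$ be the number of cut levels. Then $\mathbb E\kappa=\sum_j1/L_j$, so it suffices to bound the mistakes by $2\kappa+2$.

All the sets $C_j(a)$ and $P_j(a)$ are intervals of the order. If level $j$ is uncut, then $P_j(a)$ immediately follows $C_j(a)$. If it is cut, then $C_j(a)$ is a final segment of $C_{j-1}(a)$.

Let $x$ be the first point of $S$ that lies in the block of an uncut level, and let $z$ be the first point of $S$ after $x$ with label $0$. The positive points before $x$ lie in the $\kappa$ blocks of cut levels. The positive points before $z$ therefore form at most $\kappa+1$ runs, and there are at most $2\kappa+2$ label changes up to and including $z$. If $x$ or $z$ does not exist, this count covers the whole pool. Otherwise, it remains to show that no mistake occurs after $z$.

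Let $l$ be the first coordinate at which $x$ and $z$ differ. By (P2), both points lie in $C_{l-1}(a)$. By (P2) and (P1), once both are labelled, all labels outside $C_{l-1}(a)$ are forced. The positive points inside $C_{l-1}(a)$ all lie in $I=C_l(a)\cup P_l(a)$, and in particular $x\in I$.

Level $l$ is uncut. Otherwise the choice of $x$ would give $x\in C_l(a)$. This set would be a final segment of $C_{l-1}(a)$, so it would also contain $z$, contradicting $x_l\ne z_l$.

Hence $I$ is an interval. We have $z\notin P_l(a)$ because $z$ has label $0$. We also have $z\notin C_l(a)$, since otherwise $x$ would lie in $P_l(a)$ and come after $z$. So all of $I$ precedes $z$. The points of $S\cap C_{l-1}(a)$ after $z$ thus continue the run of zeros that begins at $z$, and cause no mistakes. ∎

*Proof of the converse in Theorem 2.* Take $L=(\lambda,\dots,\lambda)$ of length $k$, and $S=\mathcal X$. By Lemma 13, the $\lambda^k$ concepts are distinct and $SDdim(H^L,S)=k$. Lemma 14 gives $M_{rsd}(H^L)\le2+2k/\lambda$. ∎

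**Example 2: Cycle Classes with a Hidden Index.** The factor $d$ in (1) is also necessary. Appendix C constructs, for all integers $s,D\ge1$, a binary class with growth exponent $d=6s$ and a pool on which $k\ge sD$, $\lambda\le36$, and $M_{rsd}(H,S)\le24k/d$.

### 5.1 Learnability Gaps Between $M_{rsd}$ and $M_{sd}$

#### 5.1.1 Finite Label Spaces

*Proof of Theorem 3.* (i) Let $P$ be a pool of $n$ points. Some deterministic learner makes at most $m$ mistakes on average over a uniform target in $H_P$. By Markov's inequality, it makes at most $\lfloor m\rfloor$ mistakes on a fraction at least $1-m/(\lfloor m\rfloor+1)>0$ of the targets.

A target in $H_P$ is determined by the rounds in which this learner errs and the true labels in those rounds. Therefore
$$|H_P|\le\Big(1-\frac m{\lfloor m\rfloor+1}\Big)^{-1}(|\mathcal Y|\,n+1)^{\lfloor m\rfloor}. \tag{4}$$
In particular, $H$ has a growth exponent that depends only on $m$ and $|\mathcal Y|$.

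Fix $\varepsilon>0$ and a pool $S$ with $k=SDdim(H,S)\ge1$, and put $N=|H_S|$. Theorem 2 gives
$$k\le K\lambda^{1+\varepsilon}=KN^{(1+\varepsilon)/k},$$
where $K$ depends only on $m$, $|\mathcal Y|$ and $\varepsilon$. If $k>(1+\varepsilon)^2\ln N/\ln\ln N$, this implies $k\le K(\ln N)^{1/(1+\varepsilon)}$, a contradiction for large $N$. This proves the first bound. The second follows from the first and (4), using $k\le\log_2N$ when $N$ is small.

(ii) Let $t=\lceil m/2\rceil-1$, so that $t\ge1$ and $2t<m$. Take the infinite sequence $L_j=\lceil Kj\ln^2(j+1)\rceil$. Since $\sum_j1/(j\ln^2(j+1))$ converges, we can choose $K$ so that every $L_j\ge3$ and $t(2+2\sum_j1/L_j)\le m$.

Let $H$ be the product of $t$ copies of $H^L$ on disjoint domains. Learning the copies one after another by Lemma 14 gives $M_{rsd}(H)\le m$.

Let $n_k=\prod_{j\le k}L_j$, so that $\ln n_k=(1+o(1))k\ln k$. Let $S$ consist of the pool $S_k$ in each copy. Player A can follow the strategy from Lemma 13 separately in each copy, so $SDdim(H,S)\ge tk$.

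By (P1), $h_a$ is determined on $S_k$ by $a_1,\dots,a_k$ and one further bit. Hence $2^{tk}\le|H_S|\le(2n_k)^t$, and so
$$tk\ge(1-o(1))\frac{\ln|H_S|}{\ln\ln|H_S|}.$$
Finally, $|S|=tn_k$. The largest $k$ with $tn_k\le n$ is $(1+o(1))\ln n/\ln\ln n$, which gives the bound on $SDdim(H,n)$. ∎

#### 5.1.2 Arbitrary Label Spaces

**Theorem 15.** *If $M_{rsd}(H)\le1$, then $SDdim(H)\le2$. For every $\varepsilon>0$, there is a class with countably many labels such that $M_{rsd}(H)\le1+\varepsilon$ and $SDdim(H)=\infty$.*

*Proof.* Suppose $M_{rsd}(H)\le1$. Given a pool $S$, choose a finite $F\subseteq H_S$ with $SDdim(F,S)=SDdim(H,S)$. Some deterministic learner makes at most $|F|$ mistakes, summed over all targets in $F$. At most one target costs it no mistake. If some target cost three or more, the sum would be at least $3+(|F|-2)>|F|$. Hence $SDdim(F,S)\le2$.

For the second claim, take an infinite $L$ with $\sum_j1/L_j\le\varepsilon$, and modify $h_a$ to give label $j$ to the block $P_j(a)$. The strategy of Player A in Lemma 13 still works, with the labels $0$ and $j$ offered in round $j$. So $SDdim(H)=\infty$.

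The learner uses the random order of Lemma 14. It predicts forced labels, and predicts $0$ otherwise, so it errs only inside blocks. A point with label $j$ reveals $a_1,\dots,a_j$, which forces the labels of all blocks at levels up to $j$. The blocks of uncut levels appear in decreasing order of level, so together they cost at most one mistake. Each block of a cut level costs at most one more. The expected total is at most $1+\mathbb E\kappa\le1+\varepsilon$. ∎

The leading constant in Theorem 3 is sharp in terms of $|H_S|$. In terms of $n$, the two constants differ by a factor that approaches two for large $m$, and the upper bound needs finitely many labels.

**Open Problem 1.** For binary classes with $M_{rsd}(H)\le m$, what is the best constant in front of $\ln n/\ln\ln n$? Does $M_{rsd}(H)<\infty$ imply $SDdim(H,n)=O(\log n/\log\log n)$ when the label space is infinite?

## References

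M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

S. Ben-David and N. Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 1998.

S. Ben-David, N. Eiron and E. Kushilevitz. On self-directed learning. *COLT*, 1995.

A. Cornelissen, N. S. Mande and S. Patro. Improved quantum query upper bounds based on classical decision trees. arXiv:2203.02968, 2022.

T. Devale, R. Phillips and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

P. Devulapalli and S. Hanneke. The dimension of self-directed learning. *ALT*, 2024. arXiv:2402.13400.

I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Self-directed linear classification. *COLT*, 2023.

Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. *COLT*, 2023.

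S. Goldman and R. Sloan. The power of self-directed learning. *Machine Learning*, 1994.

S. Hanneke and A. Shaeiri. A theory of adversary-directed online learning. arXiv:2612.00319, 2026.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

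A. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

## Appendix A. Proof of Lemma 7

Let $v$ be the supremum in the lemma. Clearly $M_{rsd}(H,S)\ge v$. For the reverse inequality, assume $S\ne\emptyset$. We use the sequence form of a strategy (von Stengel, 1996).

A *history* $\tau$ is a sequence of fewer than $|S|$ distinct points of $S$, each with a label. For a randomized learner and a point $x$ not in $\tau$, define three probabilities.

* $p(\tau)$ is the probability that the learner picks the points of $\tau$ in order, when answered with the labels of $\tau$.
* $p(\tau,x)$ is the probability that it does so and then picks $x$.
* $q(\tau,x,y)$ is the probability that it also predicts $y$ for $x$.

Wherever the terms are defined, these numbers satisfy
$$p(\emptyset)=1,\qquad\sum_xp(\tau,x)=p(\tau),\qquad p(\tau\cdot(x,y))=p(\tau,x),\qquad\sum_{y\in Y'}q(\tau,x,y)\le p(\tau,x)$$
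for every finite $Y'\subseteq\mathcal Y$. The constraints define a closed, hence compact, subset $\mathcal K$ of a product of copies of $[0,1]$.

The expected number of mistakes on a target $f$ is
$$\Phi_f(p,q)=|S|-\sum_{\tau\text{ consistent with }f}\ \sum_{x\text{ not in }\tau}q(\tau,x,f(x)).$$
The sum is finite, so $\Phi_f$ is continuous on $\mathcal K$. For finite $F$, the infimum defining $M_{rsd}(F,S)$ is attained. The closed sets $\{\Phi_f\le v\}$, $f\in H_S$, therefore have the finite intersection property, and some $(p,q)\in\mathcal K$ lies in all of them.

Define a learner from this point. After a history $\tau$, it picks $x$ with probability $p(\tau,x)/p(\tau)$. It then predicts $y$ with probability $q(\tau,x,y)/p(\tau,x)$, and puts any remaining probability on a fixed label. Cases with a zero denominator are reached with probability zero. On every target $f$, the expected number of mistakes is at most $\Phi_f(p,q)\le v$. ∎

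## Appendix B. Proof of Lemma 13

**VC dimension.** Suppose a set $Z$ of four points is shattered, and let $x,z,w\in Z$ be distinct. The point $w$ must begin with the longest common prefix of $x$ and $z$. Otherwise (P2) and (P1) would show that all concepts separating $x$ from $z$ agree on $w$.

It follows that all pairs in $Z$ have the same longest common prefix, say of length $j-1$, and that the $j$-th coordinates of the four points are distinct. If $h_a$ is not constant on $Z$, then $a$ begins with this prefix. So $h_a$ is positive only at points of $Z$ whose $j$-th coordinate is $a_j$ or $a_j+1$. No concept is positive on exactly three points of $Z$, a contradiction.

**Lower bound.** Before round $j\le k$, Player A has fixed $a_1,\dots,a_{j-1}$, and the unlabelled points are those of $S_k\cap C_{j-1}(a)$. Suppose Player B gives a point $x$ the label $y$. Player A sets $a_j=x_j-1$ if $y=1$, and $a_j=x_j+1$ if $y=0$.

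Since $L_j\ge3$, in both cases $x\notin C_j(a)$ and $h_a(x)=y$. Player A then labels all remaining points outside $C_j(a)$, as (P1) allows. After $k$ rounds, it completes $a$ arbitrarily and finishes the labelling according to $h_a$.

**Upper bound.** Let $L$ have length $k$, and suppose the learner knows $a_1,\dots,a_{j-1}$ for some $j\le k$. The set $C_{j-1}(a)$ contains a positive point. The learner finds one, say $x$, with at most one mistake, by predicting $0$ in this set until a positive point is known. Then $x\in P_l(a)$ for some unknown $l\ge j$.

For $i=j,j+1,\dots$ in turn, the learner tests whether $C_i(x)$ is entirely positive. It does so by predicting $1$ there until a negative point is known or the set is exhausted.

* For $i<l$, the set $C_i(x)=C_i(a)$ contains the negative point $a$. The test fails and costs at most one mistake.
* For $i=l$, we have $C_l(x)=P_l(a)$. The test succeeds and costs nothing.

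The learner has now found $l$, and hence the $l-j+1$ coordinates $a_j,\dots,a_l$, with at most $l-j+1$ mistakes. Repeating this identifies $a$ with at most $k$ mistakes, after which no further mistakes occur. ∎

## Appendix C. Details on Example 2

Let $N=\binom{2s}s3^{2sD}$. The pool $S$ consists of $2s$ disjoint copies of the domain of $H^L$, where $L=(3,\dots,3,N+1)$ has length $D+1$.

Number the tuples $(I,a^1,\dots,a^{2s})$ from $1$ to $N$, where $I\subseteq[2s]$, $|I|=s$ and $a^i\in\mathbb Z_3^D$. The tuple numbered $q$ defines a concept that equals $h_{(a^i,q)}$ on copy $i$ if $i\in I$, and $h_{(a^i,0)}$ otherwise. Let $H$ consist of these $N$ concepts. Each copy has growth exponent $3$, so $H$ has growth exponent $d=6s$.

Player A follows the strategy of Appendix B separately in each copy. When a copy has had $D$ rounds, Player A completes it with last coordinate $0$. Once $s$ copies are complete, it takes the others as $I$, fixes their remaining coordinates, and finishes the labelling. Hence $k=SDdim(H,S)\ge sD$ and $\lambda\le N^{1/(sD)}\le36$.

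A randomized learner takes the copies in a uniformly random order. It identifies the index of each copy with at most $D+1$ mistakes, by Lemma 13. The first copy in $I$ reveals $q$, and with it the whole target. The expected number of copies examined up to that time is $(2s+1)/(s+1)\le2$. Therefore
$$M_{rsd}(H,S)\le2(D+1)\le4k/s=24k/d.\qquad∎$$
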